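# SHARP THRESHOLDS AND LIMIT LAWS FOR CROSS-VALIDATION ALONG NONCONVEX REGULARIZATION PATHS

Claude

*Autonomous unpublished manuscript*

We determine what $K$-fold cross-validation selects on the regularization path of SCAD or MCP, for every number of folds from two to leave-one-out. The setting is sparse linear regression with a correlated Gaussian design of dimension $d\ge n$, at a sample size and a signal strength that are optimal up to powers of $\log d$. The number of false positives is governed by one explicit quantity, roughly $(\log d)^2d^{-3/(2K)}$. The support is recovered with probability tending to one if and only if this quantity tends to zero, and the probability of recovery falls from one to zero at $K=\frac34\log d/\log\log d$. At a second threshold, $K=\frac32\log d/\log\log d$, the estimator ceases to be root-$n$ equivalent to the oracle estimator. We also derive the limit distribution of the number of false positives. It is mixed Poisson at the first threshold. For leave-one-out it is an explicit law on the scale $(\log d)^2$. None of these limits depends on the design covariance, the sparsity or the noise level. Finally, we show that path following computes the relevant part of the path at a geometric rate.

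## 1. Introduction

This paper concerns the tuning of estimators that are computed as stationary points of

$$\mathcal L_0(\beta)+\mathcal P_\lambda(\beta),\qquad \mathcal L_0(\beta)=\frac1{2n}\|y-X\beta\|^2. \tag{1.1}$$

Here $X\in\mathbb R^{n\times d}$, $y=X\beta^*+\epsilon$ with $\beta^*$ sparse, and $\mathcal P_\lambda$ is SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). These penalties aim to reproduce the oracle estimator $\widehat\beta_{\rm O}$, which is the least squares fit on the support of $\beta^*$.

Much is known when a suitable $\lambda$ is given (Zhang and Zhang, 2012; Fan, Xue and Zou, 2014). In particular, Wang, Liu and Zhang (2014), hereafter WLZ, proved that a path following method converges geometrically and reaches $\widehat\beta_{\rm O}$ at the optimal signal strength. Their target value of $\lambda$ depends on the unknown noise level. In their experiments, as in most applications, it is chosen by cross-validation. Their theory does not describe the resulting estimator, because it ends at $\lambda=8\|\nabla\mathcal L_0(\beta^*)\|_\infty$, while cross-validation also explores the path below that level.

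Cross-validation is widely reported to select too many variables. In fixed dimension this was proved for leave-one-out by Shao (1993), and for SCAD with generalized cross-validation by Wang, Li and Tsai (2007). In high dimensions the same concern has led to replacements, such as the high-dimensional BIC of Wang, Kim and Li (2013) and the scheme of Feng and Yu (2019), which trains on a vanishing fraction of the data. In the opposite direction, Meinshausen (2007) conjectured that cross-validation is selection consistent for the relaxed Lasso. These works do not say when ordinary cross-validation overselects in high dimensions, or by how much.

We answer both questions. Let $\bar\Phi$ be the standard normal tail function. Put $\kappa=1$ for SCAD and $\kappa=b/(b-1)$ for MCP with parameter $b$. The relevant quantity is

$$F_K=\frac{2}{\kappa^2}\,(\log d)^2\,d^{-1/K}\,\bar\Phi\Big(\sqrt{\log d/K}\Big). \tag{1.2}$$

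Our contributions are the following.

- **Thresholds.** The cross-validated estimator is selection consistent if and only if $F_K\to0$. The critical number of folds is $\frac34\log d/\log\log d$. Root-$n$ equivalence to $\widehat\beta_{\rm O}$ persists up to twice that number and then fails.
- **Limit laws.** We find the limit distribution of the number $\widehat F$ of false positives, whether $F_K$ stays bounded or diverges. For leave-one-out,
$$\frac{\kappa^2\widehat F}{(\log d)^2}\ \Rightarrow\ 4U\xi^2,$$
where $U$ is uniform on $[0,1]$ and $\xi$ is an independent standard normal variable.
- **Computation.** The proximal-gradient iteration of WLZ keeps its geometric rate below the noise level.

Formula (1.2) has a simple explanation. Measure squared errors in units of $\sigma^2/n$, where $\sigma^2$ is the noise variance. Each false positive in a training fit raises the expected validation error by about $1/\log d$. Through the covariance between different folds, it also adds about $d^{-1/(2K)}$ to the variance of the criterion. Mean and standard deviation balance at about $(\log d)^2d^{-1/(2K)}$ false positives. The full sample is less noisy than a training sample, so refitting at the same $\lambda$ divides this number by $d^{1/K}$.

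Sections 2 and 3 define the estimator. The results are stated in §4 and proved in §5, with the proofs of lemmas in the Appendix. Section 6 compares them with earlier work.

**Notation:** We write $L=\log d$, $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$, and $\bar S$ for the complement of $S$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_\Sigma^2=x^T\Sigma x$. The restriction $x_S$ is padded with zeros when necessary. Scalar functions act on vectors coordinatewise. The letter $\xi$ denotes a standard normal variable, and $\Rightarrow$ denotes weak convergence. Constants $C,c>0$ may vary between occurrences.

## 2. Nonconvex Penalties

Let $\mathcal P_\lambda(\beta)=\sum_jp_\lambda(\beta_j)$, where $p_\lambda$ is even, $p_\lambda(0)=0$, and

$$p_\lambda'(t)=\min\{\lambda,\ \zeta(b\lambda-t)_+\},\qquad t>0.$$

MCP has $\zeta=1/b$. SCAD has $b>2$ and $\zeta=1/(b-1)$. Set $\partial p_\lambda(0)=[-\lambda,\lambda]$, and $\partial p_\lambda(t)=\{p'_\lambda(t)\}$ for $t\neq0$. Let $f_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$. We use three elementary properties.

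(a) If $u\in\partial p_\lambda(t)$ and $u'\in\partial p_\lambda(t')$, then $|u|\le\lambda$ and $(u-u')(t-t')\ge-\zeta(t-t')^2$.

(b) For $t\ne0$, we have $|p'_\lambda(t)|\ge\lambda-\zeta|t|$ and $p_\lambda(t)\ge\lambda|t|-\zeta t^2/2$.

(c) If $\zeta<1$ and $|t|\le\min(b,2)\lambda$, then $t-\kappa f_\lambda(t)\in\partial p_\lambda(\kappa f_\lambda(t))$.

A vector $\beta$ is *stationary* for a loss $\mathcal L$ if $-\nabla\mathcal L(\beta)\in\partial\mathcal P_\lambda(\beta)$.

## 3. Cross-Validated Path Following

Split the observations, independently of the data, into $K$ folds of equal size, where $2\le K\le n$. Let $D_k$ be the coordinate projection of $\mathbb R^n$ onto fold $k$, and put $\tau^2=K/(K-1)$. The training losses are

$$\mathcal L_k(\beta)=\frac{\tau^2}{2n}\|(I-D_k)(y-X\beta)\|^2,\qquad k=1,\dots,K.$$

For $k=0,\dots,K$, a *fit* $\widehat\beta_k(\lambda)$ is a stationary point for $\mathcal L_k$ with at most $m$ nonzero coordinates. Under our assumptions there is at most one fit, with probability tending to one.

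We follow the $K+1$ paths along a grid $\lambda_t=\eta^t\lambda_0$, $t=0,\dots,N$. Each stage starts from the preceding fit and repeats the update of WLZ, here with a fixed step size:

$$\beta\leftarrow f_{\lambda/\bar\rho}\Big(\beta-\bar\rho^{-1}\nabla\big\{\mathcal L_k+\mathcal P_\lambda-\lambda\|\cdot\|_1\big\}(\beta)\Big). \tag{3.1}$$

The paths stop at the first grid point where some fit does not exist. A bound on the model size is also used by Wang, Kim and Li (2013). Among the grid points before the stop, let $\widehat\lambda$ be any minimizer of

$$\mathrm{CV}(\lambda)=\frac1{2n}\sum_{k=1}^K\big\|D_k\big(y-X\widehat\beta_k(\lambda)\big)\big\|^2. \tag{3.2}$$

The estimator is $\widehat\beta_{\rm CV}=\widehat\beta_0(\widehat\lambda)$, and its number of false positives is $\widehat F=|\operatorname{supp}(\widehat\beta_{\rm CV})\setminus S|$.

## 4. Theoretical Results

### 4.1. *Assumptions.*

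Limits are taken as $d\to\infty$. The numbers $b,\rho_-,\rho_+$ are fixed. Everything else, including $K$, may depend on $d$.

**Assumption 4.1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. The matrix $\Sigma$ has unit diagonal and spectrum in $[\rho_-,\rho_+]$, with $\zeta<\rho_-$.

The inequality $\zeta<\rho_-$ is the concavity condition of WLZ. No irrepresentable condition is imposed.

**Assumption 4.2.** For a sufficiently large absolute constant $A$,

$$n\le d,\qquad sL^A\le m\le nL^{-A},\qquad \min_{j\in S}|\beta_j^*|\ge\sigma\sqrt{L^A/n}.$$

**Assumption 4.3.** The grid is deterministic, with $N\le L^4$, $1-\eta=o(1/L)$, $\lambda_0\ge3\sigma\sqrt{L/n}$ and $\lambda_N\le\sigma\sqrt{L/n}$.

For example, the grid from $d$ down to $d^{-2}$ with $\eta=1-L^{-2}$ serves every $\sigma\in[1/d,d]$. All three assumptions are in force from now on.

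### 4.2. *Main Theorems.*

#### 4.2.1. *Computational Theory.*

**Proposition 4.4.** Fix $\bar\rho\ge2\rho_+$. With probability tending to one, for every $k$ and every stage $t\ge1$ before the stop, each iteration of (3.1) multiplies the distance to $\widehat\beta_k(\lambda_t)$ by at most $1-(\rho_--\zeta)/(2\bar\rho)$.

The proof is in §A.7. If $\lambda_0\ge\|\nabla\mathcal L_k(0)\|_\infty$, the initial fit is zero.

#### 4.2.2. *Statistical Theory.*

We first define the limit laws. For $\alpha\in[0,\infty)$, put

$$r_\alpha(x)=\frac{\mathbb E\exp\big(-|\sqrt\alpha\,\xi+\frac12\log x|\big)}{\mathbb E\exp(-\sqrt\alpha\,|\xi|)},$$

and let $r_\infty\equiv1$, which is the limit as $\alpha\to\infty$. Let $\mathbb B_\alpha$ be the continuous centered Gaussian process on $[0,\infty)$ with covariance $\sqrt{xx'}\,r_\alpha(x/x')$. Define

$$\mathcal T_\alpha=\operatorname*{argmax}_{x\ge0}\{\mathbb B_\alpha(x)-x/2\}.$$

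Existence of the process and uniqueness of the maximizer are shown in §5.

Both endpoints are explicit. Since $\mathbb B_\infty(x)=\xi\sqrt x$, we have $\mathcal T_\infty=\xi_+^2$. The process $\mathbb B_0$ is Brownian motion. The last zero of $\mathbb B_0(x)-x/2$ has the law of $4\xi^2$, and before it the path is a Brownian bridge, whose maximizer is uniformly distributed. Hence $\mathcal T_0$ has the law of $4U\xi^2$.

**Theorem 4.5** (Limit Laws)**.** For any $2\le K\le n$, the estimator $\widehat\beta_{\rm CV}$ has the correct signs on $S$ with probability tending to one, and

$$\frac n{\sigma^2}\|\widehat\beta_{\rm CV}-\widehat\beta_{\rm O}\|_\Sigma^2=(1+o_P(1))\frac{\kappa^2\widehat F}{L}+o_P(1). \tag{4.1}$$

Moreover:

1. If $F_K\to0$, then $\mathbb P(\widehat F=0)\to1$.
2. If $F_K\to F\in(0,\infty)$, then $\widehat F$ converges weakly to a Poisson variable with random mean $F\xi_+^2$. In particular,
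$$\mathbb P(\widehat F=0)\to\frac12+\frac1{2\sqrt{1+2F}}.$$
3. If $F_K\to\infty$ and $L/K\to\alpha_*\in[0,\infty]$, then $\widehat F/F_K\Rightarrow\mathcal T_{\alpha_*}$.

The variable $\mathcal T_\infty$ has an atom of mass $1/2$ at zero. Theorem 4.5 therefore leaves open whether recovery fails with probability tending to one above the threshold. The next theorem shows that it does.

**Theorem 4.6** (Critical Numbers of Folds)**.** Fix $c>0$.

1. We have $\mathbb P\{\operatorname{supp}(\widehat\beta_{\rm CV})=S\}\to1$ if and only if $F_K\to0$. This holds when $K\le(\frac34-c)L/\log L$. When $K\ge(\frac34+c)L/\log L$, the probability tends to zero and
$$\widehat F=(\log d)^{2+o_P(1)}\,d^{-3/(2K)}. \tag{4.2}$$
2. The quantity $\sqrt n\|\widehat\beta_{\rm CV}-\widehat\beta_{\rm O}\|/\sigma$ tends in probability to zero when $K\le(\frac32-c)L/\log L$, and to infinity when $K\ge(\frac32+c)L/\log L$.
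3. If $K/L\to\infty$, as for leave-one-out, then
$$\Big(\frac{\kappa^2\widehat F}{L^2},\ \frac{n\|\widehat\beta_{\rm CV}-\widehat\beta_{\rm O}\|^2_\Sigma}{\sigma^2L}\Big)\Rightarrow(4U\xi^2,\,4U\xi^2).$$

## 5. Proof of Main Results

We expand the criterion around the oracle estimators and exclude both ends of the path. On the remaining window we replace the criterion by a sum over independent coordinates, and then find the limit of that sum.

Multiply $y,\beta^*,\lambda$ by $\sqrt n/\sigma$, so that $\sigma^2=n$. Change the signs of columns so that $\beta^*_j>0$ on $S$. Put $\delta=L^{-A/2}$. Then $m/n\le\delta^2$, and $\beta_j^*\ge1/\delta$ on $S$.

We use the following conventions.

- $\widetilde O(x)$ denotes a quantity bounded by $CL^{C'}x$, where $C'$ is absolute and does not depend on $A$. For vectors it refers to the sup norm. Finitely many such exponents occur, and $A$ is chosen last.
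- A set is *sparse* if it has $\widetilde O(m)$ elements. A vector is sparse if its support is.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-C})$ for every $C$. Such events can be intersected over all coordinates, folds and grid points.

Let $\beta^{\rm O}_k$ minimize $\mathcal L_k$ over vectors supported on $S$, and define

$$e_k=\beta_k^{\rm O}-\beta^*,\qquad a_k=\beta_k^{\rm O}-\beta_0^{\rm O},\qquad w_k=-\nabla\mathcal L_k(\beta^{\rm O}_k),\qquad r=y-X\beta_0^{\rm O}.$$

Thus $w_k$ vanishes on $S$. Let $H_k=\nabla^2\mathcal L_k$. For a sparse stationary point $\beta_k$ of problem $k$, put

$$\Delta_k=\beta_k-\beta_k^{\rm O},\qquad u_k=w_k-H_k\Delta_k\in\partial\mathcal P_\lambda(\beta_k),\qquad \theta_k=(\beta_k)_{\bar S}-(u_k)_S.$$

The vector $\theta_k$ is supported on the false positives and on the true coefficients that are shrunk. Set

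$$q=1+\max_{0\le k\le K}\big(\|\theta_k\|_0+\|\theta_k\|^2\big).$$

Let $\mathcal E(\lambda)$ be the criterion (3.2) at the $\beta_k$, minus its value at the $\beta^{\rm O}_k$. Finally, define a matrix $T$ and the fold scores $\chi_k$ by

$$Tx=\big(\Sigma_{SS}^{-1}x_S,\ x_{\bar S}-\Sigma_{\bar SS}\Sigma_{SS}^{-1}x_S\big),\qquad \chi_k=TX^TD_kr/n.$$

Sums over $k$ run from $1$ to $K$. Since $X_S^Tr=0$, we have $\sum_k\chi_k=w_0$.

The error in the following expansion is proportional to $q$ rather than to $s$, and it does not grow with $K$.

**Lemma 5.1.** W.o.p.,

$$\chi_k=\widetilde O(K^{-1/2}),\qquad a_k+w_k=\tau^2(w_0-\chi_k)+\widetilde O(\delta K^{-1/2}),\qquad \sum_ka_k=\widetilde O(\delta). \tag{5.1}$$

Moreover, at every grid point where all $K+1$ problems have sparse stationary points,

$$\|\Delta_k-\Delta_0\|+\|\theta_k-\theta_0\|=\widetilde O\big(\sqrt{q/K}\big), \tag{5.2}$$

$$\mathcal E(\lambda)=\frac1{2K}\sum_k\|\Delta_k\|_\Sigma^2-\sum_k\chi_k^T(\theta_k)_{\bar S}+\sum_ka_k^T(\theta_k-\theta_0)+\widetilde O(\sqrt\delta\,q). \tag{5.3}$$

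The next two lemmas treat the ends of the path. Define

$$\lambda^+=\min_{j\in S}\frac{\beta_j^*}{2b},\qquad \mu(\lambda)=2d\,\bar\Phi(\lambda/\tau),\qquad \alpha=L/K.$$

Here $\mu(\lambda)$ approximates the number of null scores above $\lambda$ in one training sample.

**Lemma 5.2.** With probability tending to one, the following holds uniformly over grid points $\lambda>\lambda^+$. All fits exist and $\mathcal E(\lambda)\ge-o(1)$. If $\mathcal E(\lambda)\le0$, then $\operatorname{supp}(\beta_0)=S$ and $\|\Delta_0\|=o(1)$.

**Lemma 5.3.** There is an absolute constant $B\ge3$ such that, with probability tending to one, the following holds at all grid points $\lambda\le\lambda^+$.

1. If $\mu(\lambda)\le L^B$, then all fits exist, $(\theta_k)_S=0$ for all $k$, and $q=\widetilde O(1)$.
2. If $\mu(\lambda)>L^B$ and all fits exist, then $\mathcal E(\lambda)>0$.
3. If $\lambda\ge3\sqrt L$, then $\beta_k=\beta_k^{\rm O}$ for all $k$, so that $\mathcal E(\lambda)=0$.

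It remains to study the set $\mathcal W$ of grid points with $\lambda\le\lambda^+$ and $\mu(\lambda)\le L^B$. Let $g_{kj}$, for $1\le k\le K$ and $j\in\bar S$, be independent $N(0,1/K)$ variables. Put $z_j=t_{0j}=\sum_kg_{kj}$ and $t_{kj}=\tau^2(z_j-g_{kj})$, and define

$$Q(\lambda)=\frac1{2K}\sum_{j,k}f_\lambda(t_{kj})^2,\qquad V_j(\lambda)=\sum_kg_{kj}f_\lambda(t_{kj}),\qquad V=\sum_jV_j,\qquad Y=\kappa^2Q-\kappa V.$$

**Lemma 5.4.** Suppose $\alpha\le(B+1)\log L$. The array $(g_{kj})$ can be coupled with the data so that, with probability tending to one and uniformly on $\mathcal W$,

$$\mathcal E=Y+o(1),\qquad \operatorname{supp}(\beta_0)\setminus S=\{j:|z_j|>\lambda\},\qquad \|\Delta_0\|_\Sigma^2=\kappa^2\|f_\lambda(z)\|^2+o(1).$$

Put $v=2\bar\Phi(\sqrt\alpha)\asymp e^{-\alpha/2}/\sqrt{1+\alpha}$ and $\bar v=v+1/K$. Note that $L\bar v\ge c$.

**Lemma 5.5.** Suppose $\alpha=O(\log L)$. The following holds uniformly when $\mu=\mu(\lambda)$ and $\mu'=\mu(\lambda')$ lie in $[1,L^{B+1}]$.

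1. $2d\bar\Phi(\lambda)\sim e^{-\alpha}\mu$, $\ \mathbb EQ(\lambda)\sim\mu/(2L)$, and $\operatorname{Var}Q(\lambda)\le C\mu/L^2$.
2. $V$ is centered, and $\operatorname{Cov}(V(\lambda),V(\lambda'))=\sqrt{\mu\mu'}\,\{v\,r_\alpha(\mu/\mu')+o(v)+O(1/L)\}$.
3. $V_j=V_j^+-V_j^-$, where $V_j^\pm$ are nonnegative and nonincreasing in $\lambda$. For each fixed $p\ge2$,
$$d\,\mathbb E V_j^\pm(\lambda)^2\le C\mu\bar v,\qquad d\,\mathbb EV_j^\pm(\lambda)^p\le C_p(1+\alpha)^p\mu.$$

We also need two standard facts (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.11.22). Consider a sum of i.i.d. centered processes on an interval. Suppose the $j$th is a difference of two nonnegative monotone processes bounded by $E_j$.

- The expected supremum of the absolute value of the sum is at most $C(\sum_j\mathbb EE_j^2)^{1/2}$.
- For a triangular array on a compact interval, suppose that $\sum_j\mathbb EE_j^2=O(1)$, that $\sum_j\mathbb EE_j^p\to0$ for some $p>2$, and that the covariance converges uniformly to a continuous function. Then the sum converges weakly in sup norm to a continuous Gaussian process.

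The entropy conditions of these theorems hold because a totally ordered family of functions is a VC-subgraph class.

PROOF OF THEOREM 4.5. By passing to subsequences, we may assume that $\alpha$ and $F_K$ converge in $[0,\infty]$, and that $\alpha>(B+1)\log L$ holds either always or never. We work on the events of the lemmas.

The grid has a point in $[3\sqrt L,\lambda^+]$. Hence $\mathcal E(\widehat\lambda)\le0$ and $\mu(\widehat\lambda)\le L^B$. In particular $\|\Delta_0\|=\widetilde O(1)$ at $\widehat\lambda$. Since $e_0=\widetilde O(1)$, the signs on $S$ are correct.

**Few folds.** Suppose $\alpha>(B+1)\log L$. Then $F_K\to0$, and $\mu(\sqrt{2L})\ge cL^{-1/2}e^\alpha>L^B$. So $\widehat\lambda>\sqrt{2L}$. By (A.6), $\|w_0\|_\infty\le\sqrt{2L}$ with probability tending to one. If $\widehat\lambda\le\lambda^+$, then $\beta_0^{\rm O}$ is stationary and is therefore the fit. Otherwise Lemma 5.2 applies. This proves all the claims in this case.

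**Localization.** From now on $\alpha\le(B+1)\log L$. With probability tending to one, $Y$ and $f_\lambda(z)$ vanish for $\lambda\ge3\sqrt L$. Lemmas 5.2 and 5.4 therefore give, whether or not $\widehat\lambda\le\lambda^+$,

$$Y(\widehat\lambda)\le\min_{\mathcal W}Y+o(1)\le o(1),\qquad \widehat F=\#\{j:|z_j|>\widehat\lambda\}. \tag{5.4}$$

By part 3 of Lemma 5.5 and the maximal inequality,

$$\mathbb E\sup_{\lambda:\,\mu(\lambda)\le\mu}|V(\lambda)|\le C\sqrt{\mu\bar v}. \tag{5.5}$$

The process $Q$ is monotone and $\kappa\ge1$. Hence $Y\ge\mu/(8L)$ on the shell $\{\lambda:\mu\le\mu(\lambda)\le2\mu\}$, except with probability $C/\mu+CL\sqrt{\bar v/\mu}$. Summing over dyadic shells yields

$$\mu(\widehat\lambda)=O_P(L^2\bar v). \tag{5.6}$$

At the level where $\mu(\lambda)=CL^2\bar v$, the expected number of $|z_j|$ above $\lambda$ is $O(F_K+L\alpha e^{-\alpha})$. If $F_K\to0$, then $\alpha\ge(\frac43-o(1))\log L$, and this expectation tends to zero. Statement 1 follows.

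**Counting.** The sums $\#\{j:|z_j|>\lambda\}$ and $L\|f_\lambda(z)\|^2$ are monotone in $\lambda$. Each has mean asymptotic to $e^{-\alpha}\mu(\lambda)$ and variance of at most that order. Apply Chebyshev's inequality along geometrically spaced values of the mean. Uniformly over $e^\alpha\log L\le\mu(\lambda)\le L^B$, we obtain

$$\#\{j:|z_j|>\lambda\}\ \sim\ L\|f_\lambda(z)\|^2\ \sim\ e^{-\alpha}\mu(\lambda)\quad\text{in probability}. \tag{5.7}$$

For larger $\lambda$, both sums are $O_P(\log L)$. Together with Lemmas 5.2 and 5.4, this proves (4.1).

**The limit process.** Suppose $\lim F_K>0$. Then $e^{3\alpha/2}=O(L^2)$, so $vL\ge L^{1/3-o(1)}$ and $\bar v\sim v$. Put

$$\mu^\circ=vL^2/\kappa^2=e^\alpha F_K,$$

and define $\lambda(x)$ by $\mu(\lambda(x))=\mu^\circ x$.

By monotonicity and Lemma 5.5, $\kappa^2Q(\lambda(x))/(vL)\to x/2$ in probability, locally uniformly. For $\kappa V(\lambda(x))/(vL)$, the same lemma verifies the conditions of the functional limit theorem on compact subsets of $(0,\infty)$. Indeed, $(1+\alpha)^p\mu^\circ/(vL)^p\to0$ for $p=8$. A neighborhood of zero is controlled by (5.5). With $\alpha_*=\lim\alpha$, we conclude that

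$$\frac{Y(\lambda(x))}{vL}\Rightarrow\frac x2-\mathbb B_{\alpha_*}(x)\quad\text{locally uniformly on }[0,\infty).$$

This also constructs the continuous process $\mathbb B_{\alpha_*}$. It is self-similar of index $1/2$, and hence is $o(x)$ at infinity. Its increments have positive variance, so the maximizer $\mathcal T_{\alpha_*}$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

Since $1-\eta=o(1/L)$, the grid becomes dense in the variable $x$. By (5.4), (5.6) and the continuity of the argmin at a function with a unique minimizer,

$$\widehat x=\mu(\widehat\lambda)/\mu^\circ\Rightarrow\mathcal T_{\alpha_*}.$$

If $F_K\to\infty$, then $\#\{j:|z_j|>\lambda(x)\}/F_K\to x$ in probability, locally uniformly. This proves statement 3.

**The critical case.** If $F_K\to F\in(0,\infty)$, then $\alpha_*=\infty$. Fix $x_1$. On $[0,x_1]$, the counting process $\#\{j:|z_j|>\lambda(x)\}$ converges to a Poisson process of rate $F$.

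Replace each column of $(g_{kj})$ having $|z_j|>\lambda(x_1)$ by a fresh column conditioned on $|z_j|\le\lambda(x_1)$. The new array is independent of the counting process. Only $O_P(1)$ columns have changed. By the $p$th moment bound, and because $f_\lambda(t)^2\le tf_\lambda(t)$, the largest contribution of an old or new column to $Y$ on $[0,x_1]$ is $o_P(vL)$. The Poisson process and $\mathbb B_\infty$ are therefore independent in the limit. Statement 2 follows. □

PROOF OF THEOREM 4.6. We have $\mathbb P(\mathcal T_\alpha>0)\ge\mathbb P(\mathbb B_\alpha(1)>1/2)>0$. The equivalence in statement 1 thus follows from Theorem 4.5 along subsequences. We also have $F_K\le L^2e^{-3\alpha/2}$ always, and $F_K=L^{2+o(1)}e^{-3\alpha/2}$ when $\alpha=O(\log L)$.

Suppose $K\ge(\frac34+c)L/\log L$, so that $F_K\ge L^{c'}$ for some $c'>0$. Theorem 4.5 gives $\widehat F=O_P(F_K)$. For the lower bound, fix an integer $I$ and $h>0$ with $(I+1)h<\min(c',1/10)$. Choose grid points $\lambda^{(i)}$ with

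$$\mu_i=\mu(\lambda^{(i)})\sim\mu^\circ L^{-ih},\qquad i=1,\dots,I+1.$$

Then $\mu_iv\ge L^{1/2}$. Since $\alpha=O(\log L)$, we have $r_\alpha(\mu_i/\mu_{i'})\to0$ for $i\ne i'$. By Lemma 5.5 and Lyapunov's theorem, the variables $V(\lambda^{(i)})/\sqrt{\mu_iv}$ are asymptotically independent and standard normal. So, with probability $1-2^{-I}-o(1)$, some $i\le I$ has

$$V(\lambda^{(i)})\ge L^{-h/4}\sqrt{\mu_iv}\to\infty.$$

On the other hand, both $Q(\lambda^{(i)})$ and $\sup_{\lambda\ge\lambda^{(I+1)}}|V(\lambda)|$ are $O_P(L^{-h/2}\sqrt{\mu_iv})$. Then (5.4) forces $\widehat\lambda<\lambda^{(I+1)}$, and (5.7) gives $\widehat F\ge F_KL^{-(I+1)h}/2$. Taking $I$ large and then $h$ small proves (4.2).

Statement 2 follows from (4.1), (4.2) and $\widehat F=O_P(1+F_K)$. Statement 3 is the case $\alpha_*=0$ of Theorem 4.5. □

## 6. Discussion

The closest high-dimensional analyses of ordinary cross-validation concern the Lasso and its risk. Chetverikov, Liao and Chernozhukov (2021) proved nearly optimal rates for fixed $K$. The preprint arXiv:2612.48699 studies cross-validated Lasso penalties for isotropic Gaussian designs in the proportional regime. In fixed dimension, arXiv:2507.12457 shows that the cross-validated Lasso is not selection consistent. Our results concern the selected model, on the scale of single variables, as $K$ varies over its whole range.

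Some of the effects behind (1.2) have been noticed before. Nason (1996) and Arlot (2008) discuss the extra regularization caused by training on a smaller sample. Yang (2007) showed that consistent comparison of procedures need not require a dominant validation sample. Donoho and Johnstone (1995) observed that Stein's unbiased risk estimate is too noisy for choosing a threshold in very sparse problems. For large $K$ our criterion reduces to that estimate, as (A.11) shows, and $\mathcal T_0$ quantifies the noise.

We have borrowed several techniques. Uniqueness and sparsity of stationary points follow the arguments of Zhang and Zhang (2012) and WLZ. The variance bound in §A.4 is a stability argument of the kind used by Kale, Kumar and Vassilvitskii (2011) and Bayle et al. (2020). The coupling in §A.5 uses the normal comparison method of Berman (1964) and Piterbarg (1996). The covariance identity in §A.6 is a second-order Stein formula (Bellec and Zhang, 2021). When $K\asymp\log d$, the training scores lie in the dependence regime of Hüsler and Reiss (1989).

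## 7. Conclusion

In high dimensions, the number of folds decides whether cross-validated SCAD and MCP have the oracle property. Below $\frac34\log d/\log\log d$ folds they do. Above it they select a polylogarithmic number of noise variables, which grows to order $(\log d)^2$ for leave-one-out.

The proofs use Gaussian design and noise, and we have not optimized the exponent $A$. The approximations improve only logarithmically in $d$, so (1.2) should not be taken as an accurate numerical prediction in moderate dimension. The logistic and elliptical losses treated by WLZ are not covered here.

## APPENDIX A: PROOFS OF THE LEMMAS

### A.1. Preliminary Results.

Let $G_k=KX^TD_kX/n$. Then $H_0=K^{-1}\sum_kG_k$ and $H_0-H_k=(G_k-H_k)/K$. The usual deviation bound for Gaussian sample covariances, with a union bound over supports, gives w.o.p.

$$x^T(H_k-\Sigma)x'=\widetilde O(\delta),\qquad x^T(G_k-\Sigma)x'=\widetilde O(\delta\sqrt K+\delta^2K) \tag{A.1}$$

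for all sparse unit vectors $x,x'$.

Let $x$ be a sparse vector determined by the observations outside fold $k$. Bernstein's inequality gives $(G_k-\Sigma)x=\widetilde O(\sqrt{K/n}\,\|x\|)$ w.o.p. Hence, for all sparse sets $U$,

$$\|D_kXx\|=\widetilde O\big(\sqrt{n/K}\,\|x\|\big),\qquad \|((G_k-H_k)x)_U\|=\widetilde O\big(\delta\sqrt K\|x\|\big). \tag{A.2}$$

Let $\beta$ be a sparse stationary point for $\mathcal L_k$, let $\beta'$ be sparse, and let $u'\in\partial\mathcal P_\lambda(\beta')$. Property (a), (A.1) and $\zeta<\rho_-$ imply

$$\|\beta-\beta'\|\le C\|(\nabla\mathcal L_k(\beta')+u')_U\|,\qquad U=\operatorname{supp}(\beta-\beta'). \tag{A.3}$$

In particular, a sparse stationary point is unique and is determined by the sample that defines $\mathcal L_k$. If $\beta_k^{\rm O}+\Delta$ is nonzero and stationary in a coordinate $j\in\bar S$, then property (b) gives

$$\zeta|\Delta_j|+|(H_k\Delta)_j|\ge\lambda-|w_{kj}|. \tag{A.4}$$

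Given $X$, the vectors $e_k$ and $w_k$ are independent and centered Gaussian. Both are $\widetilde O(1)$ w.o.p. The covariance of $(e_k)_S$ has spectrum in $[c,C]$.

Write $X_{\bar S}=X_S\Sigma_{SS}^{-1}\Sigma_{S\bar S}+Z$. The matrix $Z$ is independent of $(X_S,\epsilon)$ and has $N(0,\Gamma)$ rows, where $\Gamma$ has spectrum in $[\rho_-,\rho_+]$. The matrix $\Sigma_{\bar S\bar S}-\Gamma$ is positive semidefinite of rank at most $s$, so

$$\Gamma_{jj}\le1,\qquad \sum_j(1-\Gamma_{jj})\le\rho_+s\le C\delta^2d. \tag{A.5}$$

Given $(X_S,\epsilon)$, we have $(w_k)_{\bar S}\sim N(0,\tau_k^2\Gamma)$. By chi-square concentration of the residual sums of squares, w.o.p. $\tau_0^2=1+\widetilde O(\delta)$, and $\tau_k^2=\tau^2+\widetilde O(\delta)$ for $k\ge1$. Union bounds then give, with probability tending to one,

$$\|w_0\|_\infty\le\sqrt{2L},\qquad \max_k\|w_k\|_\infty\le3\sqrt L. \tag{A.6}$$

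Finally, a $C$-Lipschitz function of a standard Gaussian vector is w.o.p. within $\widetilde O(1)$ of its mean. If it is nonnegative, it is also within $\widetilde O(1)$ of its root mean square.

### A.2. Proof of Lemma 5.1.

Define $T_k$ in the same way as $T$, with $H_k$ in place of $\Sigma$. Its rows are sparse and have bounded norm. By (A.1), they differ from the rows of $T$ by $\widetilde O(\delta)$ in norm. Direct calculation gives $T_kw_{k'}=w_{k'}$, $T_kH_ka_k=a_k$ and $\Delta_k=T_k^T\theta_k$. Also $\|\Delta_k\|\asymp\|\theta_k\|$.

**Fold scores.** Put $c_k=T_kX^TD_kr/n$ and $c_k'=T_k(G_k-H_k)a_k/K$. We have

$$w_k+H_ka_k=-\nabla\mathcal L_k(\beta_0^{\rm O})=\tau^2(w_0-X^TD_kr/n).$$

Applying $T_k$ gives $a_k+w_k=\tau^2(w_0-c_k)$. In particular,

$$a_k=-\tau^2(c_k)_S=-\tau^2\big((H_k)_{SS}\big)^{-1}X_S^TD_kr/n.$$

Apply (A.2) to the rows of $T_k-T$ and of $T_k$. It shows that each coordinate of $c_k-\chi_k$ and of $c_k'$ has the form $\langle x_k,r\rangle$, where $x_k$ depends only on $X$, is supported on fold $k$, and has norm $\widetilde O(\delta/\sqrt{nK})$. Given $X$, the vector $r$ is centered Gaussian with covariance at most $nI$. Since the folds are disjoint,

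$$c_k-\chi_k,\ c_k'=\widetilde O(\delta K^{-1/2}),\qquad \sum_k(c_k-\chi_k),\ \sum_kc_k'=\widetilde O(\delta). \tag{A.7}$$

The same argument with the rows of $T$ bounds $\chi_k$. Since $\sum_k(\chi_k)_S=0$, we obtain (5.1). In particular, $a_k$ and $w_k-w_0$ are $\widetilde O(K^{-1/2})$.

**Stability.** Let $\omega_k=(G_k-H_k)\Delta_k/K$. By (A.2), its norm on sparse sets is $\widetilde O(\delta\sqrt{q/K})$. Subtracting the definitions of $u_k$ and $u_0$ gives

$$H_0(\Delta_k-\Delta_0)+u_k-u_0=w_k-w_0+\omega_k. \tag{A.8}$$

Put $U_k=\operatorname{supp}\theta_0\cup\operatorname{supp}\theta_k$, $\bar a=(a_k)_{U_k}$ and $\bar x=\Delta_k-\Delta_0+\bar a$. The vector $\bar x$ equals $\beta_k-\beta_0$ on $U_k$ and vanishes outside $S\cup U_k$. On $S\setminus U_k$ we have $u_k=u_0=0$. Property (a) therefore gives $\bar x^T(u_k-u_0)\ge-\zeta\|\bar x\|^2$. Taking the inner product of (A.8) with $\bar x$ yields

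$$c\|\bar x\|\le\|\bar a\|+\|(w_k-w_0+\omega_k)_{S\cup U_k}\|=\widetilde O\big(\sqrt{q/K}\big).$$

This bounds $\Delta_k-\Delta_0$. Equation (A.8) then bounds $(u_k-u_0)_S$, which proves (5.2).

**Expansion.** Expand the squares $\|D_k(r-Xa_k-X\Delta_k)\|^2$. Since $-c_k+T_kG_ka_k/K=a_k-(c_k)_{\bar S}+c'_k$, we obtain exactly

$$\mathcal E=\frac1{2K}\sum_k\Delta_k^TG_k\Delta_k+\sum_k\big(a_k-(c_k)_{\bar S}+c_k'\big)^T\theta_k.$$

Write $\theta_k=\theta_0+(\theta_k-\theta_0)$. We have $\|\theta_0\|_1\le q$ and $\|\theta_k-\theta_0\|_1=\widetilde O(qK^{-1/2})$. By (A.7) and (5.1), the second sum equals the two linear terms of (5.3) up to $\widetilde O(\delta q)$.

If $K\le1/\delta$, then (A.1) lets us replace $G_k$ by $\Sigma$ at a cost of $\widetilde O(\sqrt\delta q)$. If $K>1/\delta$, then (A.1) and (5.2) give

$$(\Delta_k-\Delta_0)^T(G_k+\Sigma)(\Delta_k-\Delta_0)=\widetilde O(\delta q).$$

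The $G_k$ average to $H_0$. So, by Cauchy–Schwarz, the averages of $\Delta_k^TG_k\Delta_k$ and of $\|\Delta_k\|_\Sigma^2$ both equal $\|\Delta_0\|_\Sigma^2+\widetilde O(\sqrt\delta q)$. □

### A.3. Proof of Lemma 5.2.

Here $\lambda\ge c/\delta$, so $\|w_k\|_\infty\le\lambda/2$.

**Existence.** Minimize $\mathcal L_k+\mathcal P_\lambda$ subject to $\|\beta_{\bar S}\|_0\le m/2$. Comparison with $\beta_k^{\rm O}$, using property (b), gives $\|\Delta_k\|\le C\lambda\sqrt s$. By (A.4), the number of false positives is at most $C\|\Delta_k\|^2/\lambda^2\le Cs$. The constraint is therefore slack, and the minimizer is a fit. Its number of false positives is also $O(\delta^2\|\Delta_k\|^2)$.

**The size of $q$.** Let $h(t)=\min(t,b\lambda-t)_+$. We claim that $\|\Delta_k\|\asymp\|h(\beta_k^{\rm O})\|$.

For the upper bound, apply (A.3) to the vector obtained from $\beta^{\rm O}_k$ by setting its coordinates below $b\lambda/2$ to zero. Take $u'=0$ on the coordinates of $S$ that were set to zero, and $u'=w_k$ on $\bar S$.

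For the lower bound, write $h_j=h(\beta^{\rm O}_{kj})$. If $|\Delta_{kj}|<h_j/2$, then $0<\beta_{kj}<b\lambda-h_j/2$, and so $|(H_k\Delta_k)_j|=u_{kj}\ge ch_j$. This proves the claim.

Let $\nu_k=\#\{j\in S:\beta^{\rm O}_{kj}\le b\lambda+1/L\}$. Then $\nu_k\le L^2\|h(\beta^{\rm O}_k-2/L)\|^2$. Condition on $X$. A shift by $2/L$ changes the density of $\beta_{kj}^{\rm O}$ by a bounded factor within distance $L$ of its mean. Since $h$ is 1-Lipschitz, it follows that

$$\mathbb E\|h(\beta_k^{\rm O}-2/L)\|^2\le C\,\mathbb E\|h(\beta_k^{\rm O})\|^2+1.$$

Concentration of both norms gives $\nu_k=\widetilde O(1+\|\Delta_k\|^2)$. A coordinate $j\in S$ with $\theta_{kj}\ne0$ is either counted by $\nu_k$ or has $|\Delta_{kj}|\ge1/L$. Hence, for an absolute constant $C_1$,

$$q\le L^{C_1}\Big(1+\max_{k\ge0}\|\Delta_k\|^2\Big).$$

Let $R^2=K^{-1}\sum_k\|\Delta_k\|^2$. By (5.1), for each $j\in S$ some $k\ge1$ has $a_{kj}\le\widetilde O(\delta)$. Since also $\beta^{\rm O}_{0j}\le2\beta_{kj}^{\rm O}$, we get $h(\beta_{0j}^{\rm O})\le2h(\beta_{kj}^{\rm O})+\widetilde O(\delta)$. The left side is nonzero for at most $\nu_0=\widetilde O(q)$ indices. This observation and (5.2) give, respectively,

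$$\max_{k\ge0}\|\Delta_k\|\le C\sqrt K\,R+\widetilde O(\delta\sqrt q),\qquad \max_{k\ge0}\|\Delta_k\|\le R+\widetilde O\big(\sqrt{q/K}\big).$$

Use the second bound when $K$ exceeds a large absolute power of $L$, and the first otherwise. In both cases the last term is $o(\sqrt{q/L^{C_1}})$. Consequently

$$\max_{k\ge0}\|\Delta_k\|\le\widetilde O(R)+o(1),\qquad q=\widetilde O(1+R^2). \tag{A.9}$$

**The linear terms.** Each fit has $O(\delta^2q)$ false positives. By (5.1) and (5.2),

$$\sum_k\chi_k^T(\theta_k)_{\bar S}=w_0^T\theta_0+\sum_k\chi_k^T(\theta_k-\theta_0)_{\bar S}=\widetilde O(\delta q).$$

We next use concavity of the penalty to show that the other linear term is almost nonnegative. Fix $k$, keep the notation of §A.2, and restrict all vectors and matrices to $S\cup U_k$. The vector $\omega'=w_k-w_0+\omega_k$ then has norm $\widetilde O(\delta\sqrt{q/K})$. For $t\in[0,1]$, let $x(t)$ minimize

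$$\tfrac12x^TH_0x-x^T\{u_0+t(H_0\bar a+\omega')\}+\sum_{j\in U_k}p_\lambda(\beta_{0j}+x_j).$$

This function is strongly convex and piecewise quadratic, so $x(t)$ is continuous and piecewise linear. Stationarity and (A.8) give $x(0)=0$ and $x(1)=\bar x$.

On a linear piece, let $E$ consist of all coordinates except those $j\in U_k$ with $\beta_{0j}+x_j(t)\equiv0$. Then $\dot x=M(H_0\bar a+\omega')$, where $M=((H_0)_{EE}-\Omega)^{-1}$ is padded with zeros and $\Omega$ is diagonal with entries in $[0,\zeta]$. Thus $M$ has bounded norm and $M\succeq((H_0)_{EE})^{-1}$. It follows that

$$\bar a^T(H_0-H_0MH_0)\bar a\le\min_{\operatorname{supp}x\subseteq E}(\bar a-x)^TH_0(\bar a-x)\le C|S\setminus E|\,\|a_k\|_\infty^2.$$

Every $j\in S\setminus E$ has $|\Delta_{0j}+x_j(t)|=\beta_{0j}^{\rm O}\ge1/(2\delta)$. Hence $|S\setminus E|=\widetilde O(\delta^2q)$. Using (A.8) once more,

$$a_k^T(\theta_k-\theta_0)=-\bar a^T(u_k-u_0)=\int_0^1\bar a^T(H_0\dot x-H_0\bar a-\omega')\,dt\ge-\widetilde O(\delta q/K).$$

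Now (5.3) and (A.9) give

$$\mathcal E\ge\rho_-R^2/2-\widetilde O(\sqrt\delta)(1+R^2)\ge-o(1).$$

If $\mathcal E\le0$, then $R=\widetilde O(\delta^{1/4})$, and (A.9) gives $\|\Delta_0\|=o(1)$. The number of false positives of $\beta_0$ is then less than one, and no coordinate in $S$ vanishes. □

### A.4. Proof of Lemma 5.3.

Statement 3 follows from (A.6) and uniqueness.

Put $M_k(x)=\|(|w_k|-x)_+\|$, with the norm taken over $\bar S$. The function $1+\mu(x)$ changes by a bounded factor when $x$ is shifted by $O(1/L)$ or multiplied by $1+\widetilde O(\delta)$. Gaussian tail estimates, (A.5) and concentration therefore give, w.o.p.,

$$M_k(\lambda-2/L)^2=\widetilde O(1+\mu(\lambda)),\qquad \mu(\lambda)=\widetilde O\big(1+M_k(\lambda+1/L)^2\big). \tag{A.10}$$

The first bound holds for $k\ge0$ and the second for $k\ge1$.

**If the fits exist, then $\mu(\lambda)=\widetilde O(m)$.** We may assume $\lambda\le3\sqrt L$. From $\Delta_1^TH_1\Delta_1=\Delta_1^T(w_1-u_1)$ we get $\|\Delta_1\|^2=\widetilde O(m)$. Also $|w_{1j}|-\lambda\le|(H_1\Delta_1)_j|$. By (A.1), only $\widetilde O(m)$ coordinates can have $|w_{1j}|>\lambda+1/L$. So $M_1(\lambda+1/L)^2=\widetilde O(m)$, and (A.10) gives the claim.

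**Construction of the stationary points.** Fix a grid point $\lambda\le\lambda^+$ with $\mu=\mu(\lambda)=\widetilde O(m)$. Minimize

$$\tfrac12\Delta^TH_k\Delta-w_k^T\Delta+\mathcal P_\lambda(\Delta_{\bar S})\quad\text{subject to }\|\Delta_{\bar S}\|_0\le mL^{C_2}.$$

Comparison with zero gives $\|\Delta\|\le CM_k(\lambda)$. By (A.4),

$$\|\Delta_{\bar S}\|_0\le L^2M_k(\lambda-2/L)^2+CL^2\|\Delta\|^2=\widetilde O(1+\mu).$$

The exponent in this bound does not involve $C_2$. For large $C_2$ the constraint is slack, and $\Delta$ is stationary for the unconstrained function. The set $\{j:|w_{kj}|>\lambda\}$ is sparse, so stationarity also gives $M_k(\lambda)\le C\|\Delta\|$.

Condition on $X$. The set of $\epsilon$ for which this function has a sparse stationary point is symmetric. By the argument for (A.3), on this set the point is unique and is an odd, $C$-Lipschitz function of $\epsilon/\sqrt n$. Each coordinate extends to an odd Lipschitz function on $\mathbb R^n$, which has mean zero. Hence $\|\Delta\|_\infty=\widetilde O(1)$ w.o.p.

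The coordinates of $\beta_k^{\rm O}+\Delta$ in $S$ therefore exceed $b\lambda$, where the penalty is flat. So this vector is the sparse stationary point $\beta_k$, and $(\theta_k)_S=0$. We have shown that, w.o.p.,

$$q=\widetilde O(1+\mu),\qquad \mu=\widetilde O(1+\|\Delta_k\|^2)\quad(k\ge1).$$

This proves statement 1. Given $X$, the vector $\Delta$ depends only on $w_k$, so it is independent of $e_k$. Thus $e_k^T\Sigma\Delta_k=\widetilde O(\|\Delta_k\|)$ w.o.p.

**Variance of the criterion.** In this step, set $(\Delta_k,e_k)$ to zero unless the sparse stationary point exists uniquely and $\|\Delta_k\|^2+\|e_k\|^2\le n$. This changes nothing w.o.p., and it allows us to take expectations in the preceding bounds.

For an observation $i$ in fold $k$, with design row $x_i$, let $\psi_i$ be

$$\tfrac12(x_i^T\Delta_k)^2-(\epsilon_i-x_i^Te_k)\,x_i^T\Delta_k$$

minus its conditional mean given the training sample. Then, w.o.p.,

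$$\mathcal E-\frac1n\sum_i\psi_i=\frac1K\sum_k\Big(\tfrac12\|\Delta_k\|_\Sigma^2+e_k^T\Sigma\Delta_k\Big)\ge L^{-C_3}\mu-\widetilde O(1),$$

where $C_3$ is absolute. We have $\mathbb E\psi_i^2=\widetilde O(n(1+\mu))$, and different terms in the same fold are uncorrelated.

Let $i$ and $i'$ lie in different folds. Define $\psi_i'$ by deleting $i'$ from the training sample of $i$, and define $\psi'_{i'}$ symmetrically. Integrating over the deleted observation shows that

$$\mathbb E\psi_i\psi_{i'}=\mathbb E(\psi_i-\psi_i')(\psi_{i'}-\psi_{i'}')\le\mathbb E(\psi_i-\psi_i')^2.$$

Apply (5.1) and (5.2) to the training sample, divided into singleton folds. Its size is at least $n/2$, and the bound $q=\widetilde O(1+\mu)$ is unaffected by deleting one observation. So a deletion changes $\Delta_k$ by $\widetilde O(\sqrt{(1+\mu)/n})$ in norm, and changes $e_k$ by $\widetilde O(\sqrt{s/n})$. The last expectation is therefore $\widetilde O(1+\mu)$.

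Hence $n^{-1}\sum_i\psi_i$ has mean zero and variance $\widetilde O(1+\mu)$. Chebyshev's inequality gives $\mathbb P(\mathcal E(\lambda)\le0)=\widetilde O(1/\mu)$. A union bound over the $O(L^4)$ grid points proves statement 2 for a large absolute $B$. □

### A.5. Proof of Lemma 5.4.

Let $\mu(\lambda_*)=L^B$, so that $\lambda_*=\sqrt{2L}+o(1)$. Call $K$ *moderate* if $K\le L^{B'}$ and *large* otherwise. The absolute constant $B'$ is chosen after $B$. The exponents hidden in the large case do not depend on $B'$. Put $\delta'=\delta$ in the moderate case and $\delta'=\delta+K^{-1/2}$ in the large case. The assertions below hold with probability tending to one.

Condition on $(X_S,\epsilon)$. The vectors $(\chi_k)_{\bar S}=Z^TD_kr/n$ are independent $N(0,\pi_k\Gamma)$, where $\pi_k=\|D_kr\|^2/n^2$. Since $\|r-\epsilon\|=\widetilde O(\delta n)$ and $r=\widetilde O(\sqrt n)$,

$$\pi_k=1/K+\widetilde O(\delta),\qquad \pi_k=\widetilde O(1/K),\qquad \pi:=\sum_k\pi_k=1+\widetilde O(\delta).$$

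For moderate $K$, put $\widetilde g_{kj}=\chi_{kj}/\sqrt{K\pi_k\Gamma_{jj}}$ and $\widetilde z=\sum_k\widetilde g_k$. For large $K$, put $\widetilde z_j=w_{0j}/\sqrt{\pi\Gamma_{jj}}$. In both cases $w_{0j}=\sqrt{\Gamma_{jj}}\,\widetilde z_j+\widetilde O(\delta)$, and $\widetilde z\sim N(0,\varrho)$, where $\varrho$ is the correlation matrix of $\Gamma$. Its off-diagonal entries are at most $1-\rho_-$ in absolute value, and its rows have bounded norm.

**Extreme coordinates are almost uncorrelated.** Put $\ell=\sqrt{2L}-L^{1/4}$ and $J=\{j:|\widetilde z_j|>\ell\}$. Then $|J|\le d^{o(1)}$. Two given distinct indices both lie in $J$ with probability at most $4e^{-\ell^2/(2-\rho_-)}\le d^{-1-c}$.

Each row of $\varrho$ has $O(d^{2\iota})$ entries exceeding $d^{-\iota}$ in absolute value. For a small fixed $\iota>0$, a union bound over $O(d^{1+4\iota})$ pairs shows that every row has at most one such entry in $J$. In particular, all off-diagonal entries of $\varrho_{JJ}$ are at most $d^{-\iota}$ in absolute value.

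**Coupling.** Cut the real line into cells at the points $\pm(\ell+i\delta)$, $0\le i\le\sqrt L/\delta$. Let $\Psi$ be any $[0,1]$-valued function of the cells occupied by the coordinates of a vector. For an independent standard normal vector $z$, Gaussian interpolation gives

$$\mathbb E\Psi(\widetilde z)-\mathbb E\Psi(z)=\sum_{i<j}\varrho_{ij}\int_0^1\mathbb E\,\partial_i\partial_j\Psi\big(\sqrt t\,\widetilde z+\sqrt{1-t}\,z\big)\,dt,$$

with derivatives in the sense of distributions. In the variables $i,j$, the derivative consists of $O(L/\delta^2)$ point masses of bounded weight, located at pairs of cut points. Bounding the bivariate density there, the difference is at most

$$CL\delta^{-2}\sum_{i<j}|\varrho_{ij}|\,e^{-\ell^2/(1+|\varrho_{ij}|)}.$$

The $O(d)$ pairs with $|\varrho_{ij}|>1/10$ contribute $O(d^{-c})$ to the sum. The others contribute at most $Cd^{3/2}d^{-20/11+o(1)}$. So the two vectors of cells have total variation distance $o(1)$. We may couple them so that $J=\{j:|z_j|>\ell\}$ and $|z_j-\widetilde z_j|\le\delta$ on $J$.

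We now complete $z$ to the array $(g_{kj})$. For moderate $K$, the vectors $\widetilde g_k-\widetilde z/K$ are independent of $\widetilde z$, and we set

$$(g_k-z/K)_J=\varrho_{JJ}^{-1/2}(\widetilde g_k-\widetilde z/K)_J.$$

Outside $J$, and everywhere when $K$ is large, we draw fresh variables from the conditional law given $z$. The array has the required distribution. For $j\in J$, (5.1) gives

$$w_{kj}=\sqrt{\Gamma_{jj}}\,t_{kj}+\widetilde O(\delta').$$

In the moderate case, also $\chi_{kj}=\sqrt{\Gamma_{jj}}\,g_{kj}+\widetilde O(\delta)$ for $j\in J$.

Since $K\ge cL/\log L$, all the differences $w_{kj}-w_{0j}$ and $t_{kj}-z_j$ are $O(\sqrt{\log L})$. The set

$$J'=\{j:\max_{k\ge0}|t_{kj}|>\lambda_*-1/L\}$$

is therefore contained in $J$. Each index belongs to $J'$ with probability $\widetilde O(1/d)$. For moderate $K$ this is a union bound over $k$, and for large $K$ it holds because $|t_{kj}-z_j|\le1/L$ w.o.p. By (A.5), only $O(\delta d)$ indices have $\Gamma_{jj}<1-\delta$. Thus $|J'|=\widetilde O(1)$, and $J'$ contains no such index.

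**The fits.** For $\lambda\in\mathcal W$, put $\theta_k'=\kappa f_\lambda(t_k)$ and $\beta_k'=\beta_k^{\rm O}+T_k^T\theta_k'$. The vector $\theta'_k$ is supported on $J'$ and has sup norm $O(\sqrt{\log L})$.

On $S$, the coordinates of $\beta_k'$ exceed $b\lambda$, and $\nabla\mathcal L_k(\beta_k')$ vanishes. On $\bar S$, we have $-\nabla\mathcal L_k(\beta'_k)=w_k-\Gamma\theta_k'+\widetilde O(\delta)$. Consider its $j$th coordinate.

- For $j\in J'$, it equals $t_{kj}-\theta'_{kj}+\widetilde O(\delta')$, and property (c) applies.
- For $j\in J\setminus J'$, its absolute value is at most $\lambda-1/(2L)$.
- For $j\notin J$, its absolute value is at most $\ell+O(\sqrt{\log L})\le\lambda-1$, because row $j$ of $\varrho$ has at most one large entry in $J$.

Now (A.3) gives $\|\beta_k-\beta_k'\|=\widetilde O(\delta')$. Hence

$$\|\Delta_k\|_\Sigma^2=\kappa^2\|f_\lambda(t_k)\|^2+\widetilde O(\delta').$$

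A union bound shows that no $|z_j|$ lies within $L^{-B-6}$ of a point of $\mathcal W$. By property (b), a nonzero coefficient of size $\widetilde O(\delta')$ would require a gradient of size at least $\lambda-\widetilde O(\delta')$. The false positives of $\beta_0$ are therefore exactly $P=\{j:|z_j|>\lambda\}$. For large $K$, every $\beta_k$ has the same false positives, with the same signs.

**The criterion.** For moderate $K$, substituting these approximations into (5.3) gives $\mathcal E=Y+\widetilde O(\sqrt\delta)$.

For large $K$, we have $u_k-u_0=-(1-1/\kappa)(\theta_k-\theta_0)$ on $P$, and $u_k=u_0=0$ on $S$. Apply $T_0$ to (A.8) and restrict to $P$. The relevant Schur complement of $H_0$ is $I+\widetilde O(\delta)$, so

$$(\theta_k-\theta_0)_P=\kappa(w_k-w_0)_P+\widetilde O(\delta K^{-1/2})=-\kappa(\chi_k)_P+\widetilde O(\delta'K^{-1/2}).$$

Concentration of weighted chi-square sums gives $\sum_k\chi_{kj}^2=1+\widetilde O(\delta')$ for $j\in P$. Thus (5.3) becomes

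$$\mathcal E(\lambda)=\sum_{j\in P}\Big\{\frac{\kappa^2}2f_\lambda(z_j)^2-\kappa z_jf_\lambda(z_j)+\kappa\Big\}+o(1). \tag{A.11}$$

The same formula holds for $Y$. Indeed, $f_\lambda(t_{kj})-f_\lambda(z_j)$ equals $-g_{kj}+\widetilde O(1/K)$ for $j\in P$ and vanishes otherwise, and $\sum_kg_{kj}^2=1+\widetilde O(K^{-1/2})$. □

### A.6. Proof of Lemma 5.5.

We drop the index $j$ from $g_{kj}$, $t_{kj}$ and $z_j$. In the stated range, $\lambda^2=2L+O(\log L)$ and $\lambda^2/K=2\alpha+o(1)$. Mills' ratio gives $2d\bar\Phi(\lambda)\sim e^{-\alpha}\mu$. Given $t_1>\lambda$, the density of $\lambda(t_1-\lambda)$ tends to the standard exponential density and is dominated by $Ce^{-x/2}$. This proves statement 1, using Jensen's inequality for the variance.

**Covariance.** The variables $g_k$ and $t_k$ are independent, so $V$ is centered. For two different folds $k$ and $k'$, integrate by parts in both $g_k$ and $g_{k'}$. This gives the exact identity

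$$\mathbb EV_j(\lambda)V_j(\lambda')=\mathbb Ef_\lambda(t_1)f_{\lambda'}(t_1)+\tau^2\,\mathbb P(|t_1|>\lambda,\ |t_2|>\lambda').$$

The first term is $O(\sqrt{\mu\mu'}/(dL))$.

For the second, the variables $\varsigma=(t_1+t_2)/2$ and $\vartheta=(t_1-t_2)/2$ are independent, with variances $\tau^2-\tau^4/(2K)$ and $\tau^4/(2K)$. Exceedances of opposite signs have probability at most $e^{-cKL}$ and can be ignored. With $\bar\lambda=(\lambda+\lambda')/2$,

$$\{t_1>\lambda,\ t_2>\lambda'\}=\big\{\varsigma-\bar\lambda>|\vartheta+(\lambda'-\lambda)/2|\big\}.$$

Mills' ratio gives

$$2d\,\mathbb P(\varsigma>\bar\lambda)\sim\sqrt{\mu\mu'}\,e^{-\alpha/2},\qquad \bar\lambda(\lambda'-\lambda)=\log(\mu/\mu')+o(1).$$

The rescaled overshoot $\bar\lambda(\varsigma-\bar\lambda)$ is asymptotically exponential, with the same domination as above. The variable $\bar\lambda\vartheta$ is normal with variance $\alpha+o(1)$, so it falls in an interval of length $2x$ with probability at most $C(1+x)/\sqrt{1+\alpha}$. By dominated convergence,

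$$\mathbb P(t_1>\lambda,t_2>\lambda'\mid\varsigma>\bar\lambda)=\mathbb E\exp\Big(-\big|\sqrt\alpha\,\xi+\tfrac12\log(\mu/\mu')\big|\Big)+o\big((1+\alpha)^{-1/2}\big).$$

Since $e^{-\alpha/2}\,\mathbb Ee^{-\sqrt\alpha|\xi|}=v$, statement 2 follows.

**Monotone decomposition.** We have $g_k=t_k/K-(t_k-z)$ and $\sum_k(t_k-z)=0$. Hence $V_j=V_j^+-V_j^-$, with

$$V_j^+=\frac1K\sum_kt_kf_\lambda(t_k),\qquad V_j^-=\sum_k(t_k-z)^2\int_0^1\mathbb 1\{|z+x(t_k-z)|>\lambda\}\,dx.$$

Both are nonnegative and nonincreasing in $\lambda$.

In $\mathbb E(V_j^+)^2$, the diagonal terms contribute $O(\mu/(dK))$. On $\{t_1,t_2>\lambda\}$ we have

$$t_1f_\lambda(t_1)\,t_2f_\lambda(t_2)\le\varsigma^2(\varsigma-\lambda)^2.$$

The preceding calculation therefore bounds the off-diagonal terms by $C\mu v/d$. The second moment bound for $V_j^-=V_j^+-V_j$ then follows from statement 2.

For higher moments, Jensen's inequality gives $\mathbb E(V_j^+)^p\le C_p\mu/d$ and

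$$\mathbb E(V_j^-)^p\le\mathbb E\Big[K^p(t_1-z)^{2p}\big(\mathbb 1\{|z|>\lambda\}+\mathbb 1\{|t_1|>\lambda\}\big)\Big].$$

The variable $t_1-z$ is independent of $z$ and has variance $1/(K-1)$. It also equals $t_1/K-g_1$, where $g_1$ is independent of $t_1$. The right side is therefore at most $C_p(1+\alpha)^p\mu/d$. □

### A.7. Proof of Proposition 4.4.

The identity $\Delta_k^TH_k\Delta_k=\Delta_k^T(w_k-u_k)$ shows that the fits at two consecutive stages lie within $\widetilde O((1+\lambda)\sqrt m)$ of $\beta_k^{\rm O}$. Suppose inductively that the current iterate $\beta$ is sparse and is no farther from the fit than the starting point.

If a coordinate $j\in\bar S$ is nonzero after (3.1), then

$$|w_{kj}|>\lambda-\frac{1+\lambda}{L^2}\qquad\text{or}\qquad C|\beta_j|+\big|\big(H_k(\beta-\beta_k^{\rm O})\big)_j\big|\ge\frac{1+\lambda}{L^2}.$$

The first alternative holds for $\widetilde O(m)$ indices, by (A.6), (A.10) and $\mu(\lambda)=\widetilde O(m)$. So does the second, by (A.1). Neither count depends on the sparsity exponent assumed for $\beta$, so the next iterate is again sparse.

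On the union of the supports of the two iterates and the fit, the smooth function in (3.1) has curvature between $(\rho_--\zeta)/2$ and $\bar\rho$. The fit is a fixed point of the update, and soft thresholding is nonexpansive. This gives the stated contraction and completes the induction. □
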